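# An adaptive multigrid-reduction-in-time solver with near-best time meshes and polylogarithmic depth for unsteady fractional Laplacian and strongly monotone parabolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid-reduction-in-time (MGRIT) solves an evolution problem in parallel on a given time mesh, whereas step-size control discovers a good mesh one step after another. We prove that the mesh can be found in parallel as well. We consider discontinuous Galerkin time stepping of any fixed degree, backward Euler included, for parabolic problems with a strongly monotone and Lipschitz continuous spatial operator. The error of $(u,u')$ is measured in $L^2(V)\times L^2(V')$. Given $L$ and $n\le2^L$, an adaptive MGRIT algorithm returns an approximation with at most $4n$ time steps. Up to a constant factor and $2^{-L}$ times the size of the data, it is as accurate as the best approximation on any $n$-step mesh with nodes in the uniform grid of $2^L$ steps. If spatial solves and exact local time integrals count as unit operations, the algorithm takes $O(nL^5)$ operations in $O(L^4)$ parallel stages. No smoothness in time and no bound on step ratios are assumed. For the fractional Laplacian, the constants depend only on the polynomial degree.

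**Keywords:** fractional Laplacian, multigrid-in-time, adaptive time stepping, instance optimality, parallel complexity, quasi-orthogonality.

## 1. Introduction

Diffusion driven by Lévy flights leads to the unsteady fractional Laplacian problem

$$
\partial_tu+(-\Delta)^{\alpha/2}u=f\ \text{ in }\Omega\times(0,T],\qquad u=0\ \text{ on }\partial\Omega,\qquad u(0)=u_0, \tag{1.1}
$$

where $0<\alpha<2$ and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. With the Caffarelli–Silvestre extension [2,3], each implicit time step becomes a local elliptic problem in $d+1$ dimensions, for which multigrid solvers are available [4]. Such steps are expensive. One would like to take as few of them as the solution allows, and to take them concurrently.

Concurrency is the purpose of parareal [5] and MGRIT [6]. Two-level bounds were obtained in [7,8] and multilevel bounds on uniform meshes in [9]. Yue, Pan, Zhou, Weng, Shu and Tang [1] applied MGRIT to (1.1) and analyzed the two-level method on nonuniform time meshes. They named adaptive time stepping as a direction for further work. In these analyses the time mesh is an input, as it is for the time-parallel solvers of [10,11]. Maday and Mula [12] adapt the accuracy of the fine propagator of parareal and keep a sequential coarse solver. Fekete et al. [13] study the tolerance proportionality and computational stability of adaptive Runge–Kutta methods within MGRIT.

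The number of steps is the subject of a separate literature. Gaspoz et al. [14] proved convergence of an adaptive discontinuous Galerkin (dG) method. Optimal rates are known for space-time wavelet methods [15], for Crank–Nicolson under a step restriction [16], and for ordinary differential equations with Lipschitz right-hand sides [17]. Closest to our setting, Feischl, Henríquez and Niederkofler [18] proved optimal rates for Radau IIA methods of order larger than one. They treat linear self-adjoint problems with $f\in H^1(0,T;V')$ and meshes with bounded forward step ratios. Feischl, Gräßle and Niederkofler [19] proved instance optimality for a Radau method that also adapts the spatial mesh, which we do not attempt. We are not aware of a result that produces a near-best $n$-step mesh with near-linear work and polylogarithmic parallel depth.

The obstacle is causality. Refining one step changes the discrete solution, and hence the error indicators, at all later times. This can provoke another refinement, and then another. Even with a perfect parallel solver, the search for the mesh might therefore need about $n$ consecutive rounds.

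We show that such a chain reaction cannot keep the error large. Our algorithm repeats a simple sweep: freeze the nonlinearity, solve the resulting linear problem by MGRIT, and bisect the $n$ steps with the largest indicators. If at most $L$ generations of bisection are allowed, then $O(L)$ sweeps halve the error, whatever $n$ is, until it is comparable with the best $n$-step error (Theorem 2). This leads to the main result, Theorem 3. It holds for all strongly monotone, Lipschitz continuous problems, in the cost model of Section 2.3.

The proof has two main ingredients. For a linear problem, we construct one finite measure that dominates the indicators on all refinements of a mesh simultaneously. For a nonlinear problem, we show that the iterates move between a bounded number of small balls, so that boundedly many such measures suffice.

Several other tools are borrowed. The linearization is Zarantonello's, whose combination with adaptivity is analyzed in [20]. Comparison with an optimal mesh through a localized upper bound follows Stevenson [21], and coarsening follows Binev, Dahmen and DeVore [22]. Our quasi-orthogonality estimate is a counterpart of Feischl's [16], with a different proof that also covers backward Euler.

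Section 2 fixes the problem, the scheme and the cost model. Section 3 presents and analyzes the algorithm and applies it to (1.1). Section 4 concludes. The paper is theoretical and reports no computations.

## 2. Mathematical preliminaries

### 2.1. The variational formulation

Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding. Finite dimension is allowed. Let $A:V\to V'$ be the Riesz map, and write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $L^2(0,T;V)$ and $L^2(0,T;V')$. We seek $u\in L^2(0,T;V)\cap H^1(0,T;V')$ with

$$
u'+Au=\mathcal N(t,u),\qquad u(0)=u_0\in H. \tag{2.1}
$$

We assume that $\mathcal N(\cdot,v)$ is measurable for each $v\in V$, and that

$$
\mathcal N(\cdot,0)\in L^2(0,T;V'),\qquad \|\mathcal N(t,v)-\mathcal N(t,w)\|_{V'}\le\kappa\|v-w\|_V,\qquad 0\le\kappa<1. \tag{2.2}
$$

Problem (1.1) is the case $\mathcal N=f$, $\kappa=0$.

This form covers every equation $u'+F(t,u)=0$ in which $F(t,\cdot):V\to V'$ is strongly monotone with constant $c_1$ and Lipschitz with constant $c_2$, under the same measurability and integrability conditions. Indeed, multiply the inner product of $V$ by $c_2^2/c_1$ and put $\mathcal N=A-F$. Expanding the square gives (2.2) with $\kappa^2=1-c_1^2/c_2^2$. In particular, $F$ need not be symmetric or continuous in time.

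Throughout, $q\ge0$ is the polynomial degree in time. **Constants denoted by $C$, or hidden in $\lesssim$, $\simeq$ and $O(\cdot)$, depend only on $q$ and $\kappa$.**

Let $Sg$ solve $w'+Aw=g$, $w(0)=u_0$. The energy estimate gives

$$
\|Sg\|\le\|u_0\|_H+\|g\|_*,\qquad \|Sg-S\tilde g\|\le\|g-\tilde g\|_*.
$$

Hence (2.1) has a unique solution $u=S\mathcal N(u)$, and

$$
\|u\|+\|u'\|_*\lesssim D:=\|u_0\|_H+\|\mathcal N(0)\|_*.
$$

We exclude the trivial case $D=0$.

### 2.2. The fully implicit discrete scheme

A mesh $\mathcal T$ is a finite partition of $(0,T]$ into intervals $I=(s,t]$ of length $\tau_I$. An interval is *dyadic of generation $\ell$* if it arises from $(0,T]$ by $\ell$ bisections. A mesh is dyadic if all its intervals are. Let $\Pi_{\mathcal T}$ be the $L^2$-projection in time onto piecewise polynomials of degree at most $q$.

The dG solution $U=S_{\mathcal T}g$ is the left-continuous piecewise polynomial with $U(0)=u_0$ and

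$$
\int_I\langle U'+AU-g,v\rangle+(J_I,v(s^+))_H=0\quad\forall v\in\mathcal P_q(I;V),\qquad J_I:=U(s^+)-U(s), \tag{2.3}
$$

on every $I=(s,t]\in\mathcal T$. We call $U(s)$ the *input* of the step. For $q=0$ this is backward Euler with an averaged source. The indicators are

$$
\eta_I^2=\big(J_I-(1+\tau_IA)^{-1}J_I,\,J_I\big)_H+\|g-\Pi_{\mathcal T}g\|^2_{L^2(I;V')}. \tag{2.4}
$$

For $\mathcal M\subset\mathcal T$ we put $\eta_{\mathcal T}(g;\mathcal M)^2=\sum_{I\in\mathcal M}\eta_I^2$, and $\eta_{\mathcal T}(g)=\eta_{\mathcal T}(g;\mathcal T)$.

Our benchmark is the best approximation of the pair $(u,u')$. Define

$$
E_{\mathcal T}(w)^2=\|w-\Pi_{\mathcal T}w\|^2+\|w'-\Pi_{\mathcal T}w'\|_*^2,\qquad \sigma_{n,L}=\min_{\mathcal T}E_{\mathcal T}(u). \tag{2.5}
$$

The minimum runs over all meshes, dyadic or not, with at most $n$ intervals and with nodes in $2^{-L}T\mathbb Z$. For (1.1), replacing the second term of $E_{\mathcal T}(u)^2$ by the squared data oscillation $\|f-\Pi_{\mathcal T}f\|_*^2$ gives an equivalent quantity.

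Squared local best-approximation errors are *superadditive*: their sum over disjoint subintervals of $I$ is at most their value on $I$.

### 2.3. Work and depth

Each of the following counts as one operation:

- one step (2.3) with a polynomial source;
- an application of $A$, $A^{-1}$ or $(1+\tau A)^{-1}$;
- a linear combination or duality pairing of two spatial vectors, or a scalar operation;
- for an interval $I$ and $v\in\mathcal P_q(I;V)$, the computation of the projection of $\mathcal N(v)$ onto $\mathcal P_q(I;V')$ and of its $L^2(I;V')$-error.

The *work* is the number of operations. The *depth* is the number of consecutive stages when independent operations run simultaneously. Communication is not charged. We use the standard facts that sorting, prefix sums and pointer jumping on $N$ items take depth $O(\log N)$ and work $O(N\log N)$ [23].

### 2.4. Reduction to a scalar equation

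Expand in an $H$-orthonormal eigenbasis of $A$. In a mode with eigenvalue $\lambda$, use $\lambda t$ as time and $g/\lambda$ as source. The equation becomes $w'+w=g$, and the $L^2(V)$- and $L^2(V')$-norms both become the plain $L^2$-norm. An interval has length $x=\lambda\tau_I$, and the first term of (2.4) becomes

$$
\frac{x}{1+x}J_I^2\simeq\hat xJ_I^2,\qquad\hat x:=\min\{x,1\}.
$$

All squared norms and squared indicators are sums over the modes. It therefore suffices to prove linear estimates for the scalar equation, with constants independent of the length of the time interval.

**Lemma 1.** *Consider one scalar step on $(0,x]$ with input $a$ and source $h$. Then*

$$
\max|U|\lesssim(1+x)^{-1}\Big(|a|+\int_0^x|h|\Big). \tag{2.6}
$$

*Let $\varphi_x$ be the solution for $a=1$, $h=0$, and let $R(x)=\varphi_x(x)$. Then*

$$
|\varphi_x(0^+)-1|\simeq\hat x^{q+1},\qquad\max_t|\varphi_x(t)-e^{-t}|\lesssim\hat x^{q+1},\qquad|R(x)-e^{-x}|\lesssim\hat x^{q+2}, \tag{2.7}
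$$

*and there is $c_0=c_0(q)\in(0,1]$ with*

$$
|R(x)|\le(1+c_0x)^{-1}. \tag{2.8}
$$

**Proof.** On the reference interval the system matrix is $B+xM$. Here $M$ is the mass matrix and $B$ represents the form $\int_0^1U'v+U(0)v(0)$, whose value at $v=U$ is $\frac12(U(0)^2+U(1)^2)$. If $BU=0$, then $U(0)=0$ and next $U'=0$, so $B$ is invertible. Thus $B+xM$ is invertible for all $x\ge0$, with inverse of size $O((1+x)^{-1})$. This proves (2.6).

Let $J=\varphi_x(0^+)-1$. With the Legendre polynomials $P_i$, the polynomial

$$
k_x(t)=x^{-1}\sum_{i=0}^q(2i+1)P_i(1-2t/x)
$$

represents evaluation at $0$ on $\mathcal P_q(0,x)$. Hence $\varphi_x'+\varphi_x=-Jk_x$, and so $\varphi_x=-J\sum_{i=0}^q(-1)^ik_x^{(i)}$. We have $(-1)^ik_x^{(i)}(0)=b_ix^{-i-1}$ with constants $b_i>0$. Therefore

$$
-J=\Big(1+\sum_{i=0}^qb_ix^{-i-1}\Big)^{-1}\simeq\hat x^{q+1}.
$$

Variation of constants gives

$$
e^{-t}-\varphi_x(t)=J\Big(\int_0^te^{r-t}k_x(r)\,dr-e^{-t}\Big).
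$$

Since $\int|k_x|\lesssim1$ and $\int k_x=1$, the bracket is $O(1)$ for all $t$ and $O(\hat x)$ at $t=x$. This proves (2.7).

Testing with $\varphi_x$ gives $R(x)^2+J^2+2\|\varphi_x\|^2=1$, so $|R(x)|<1$ for $x>0$. Moreover, $R$ is continuous, $R(x)=1-x+O(x^2)$ at zero, and $R(x)=O(1/x)$ at infinity. These facts imply (2.8). ∎

The next lemma is an a priori estimate of a familiar type, proved with the usual dG projection [24, Chapter 12].

**Lemma 2.** *On every mesh, $\|S_{\mathcal T}g\|\le\|u_0\|_H+\|g\|_*$. Moreover, for $\mathcal M\subset\mathcal T$,*

$$
\|S_{\mathcal T}g-S_{\mathcal T}\tilde g\|\le\|g-\tilde g\|_*,\qquad|\eta_{\mathcal T}(g;\mathcal M)-\eta_{\mathcal T}(\tilde g;\mathcal M)|\le2\|g-\tilde g\|_*, \tag{2.9}
$$

$$
\|Sg-S_{\mathcal T}g\|+\eta_{\mathcal T}(g)\lesssim E_{\mathcal T}(Sg). \tag{2.10}
$$

**Proof.** Testing (2.3) with $U$ and summing gives

$$
\|U\|^2+\tfrac12\sum_I\|J_I\|_H^2\le\tfrac12\|u_0\|_H^2+\|g\|_*\|U\|.
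$$

This proves the first claim. Applied to a difference of solutions, it proves (2.9).

For (2.10), consider one mode and put $w=Sg$, $\Pi=\Pi_{\mathcal T}$. On $I=(s,t]$ let $y=w-\Pi w$ and $e_I=\|y\|_I^2+\|(1-\Pi)w'\|_I^2$. Testing $y'$ with $\Pi y'$ times the quadratic bubble of $I$ and integrating by parts yields

$$
\|y'\|_I\lesssim x^{-1}\|y\|_I+\|(1-\Pi)w'\|_I.
$$

Together with $\sup_Iy^2\le x^{-1}\|y\|_I^2+2\|y\|_I\|y'\|_I$, this gives $\hat x\sup_Iy^2\lesssim e_I$.

Let $\psi$ be the Legendre polynomial of degree $q$ on $I$ with $\psi(t)=1$. Put $\xi=y(t)$ and $\zeta=\Pi w+\xi\psi-U$, with $\zeta(0)=0$. Then $\zeta=w-U$ at the nodes. Write $\iota=\zeta(s^+)-\zeta(s)$. Integration by parts shows that

$$
\int_I(\zeta'+\zeta-\xi\psi)v+\iota\,v(s^+)=0\qquad\forall v\in\mathcal P_q(I).
$$

Take $v=\zeta$ if $x\le1$. If $x>1$, take $v=\zeta-\xi\psi$ and use $\int_I\zeta'\psi=0$. In both cases Young's inequality gives

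$$
\zeta(t)^2-\zeta(s)^2+\tfrac12\iota^2+\tfrac12\|\Pi w-U\|_I^2\le2\hat x\xi^2\lesssim e_I.
$$

Summation bounds $\|w-U\|^2$ and $\sum_I\iota^2$ by $CE_{\mathcal T}(w)^2$. The bound on the indicators follows from $J_I=\xi\psi(s^+)-y(s^+)-\iota$ and $(1-\Pi)g=(1-\Pi)w'+y$. ∎

## 3. Adaptive MGRIT formulation and its parallel complexity

### 3.1. The adaptive MGRIT algorithm

Let $\mathcal T$ be a dyadic mesh with generations at most $L$. Its *tree* consists of its own intervals, the *leaves*, and of their dyadic ancestors, the *inner intervals*. An inner interval $I$ has a left half $I'$ and a right half $I''$. The $\ell$-th time level $\mathcal T^{(\ell)}$ consists of the tree intervals of generation $\ell$ and the leaves of smaller generation. Thus $\mathcal T^{(0)}=\{(0,T]\}$, and $\mathcal T^{(\ell)}=\mathcal T$ for $\ell\ge L$.

Fix an integer $m\ge1$. For a tree interval $I$ of generation $\ell$, define the time-grid propagator

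$$
\Phi_I=\prod_{K\in\mathcal T^{(\ell+m)},\ K\subset I}R(\tau_KA).
$$

It costs at most $2^m$ steps, and on a leaf it is the fine propagator. The values of $S_{\mathcal T}g$ at the positive nodes solve the block bidiagonal system

$$
v(0)=0,\qquad v(t)=\Phi_Iv(s)+G_I,\qquad I=(s,t]\in\mathcal T. \tag{3.1}
$$

Here $G_I$ is the final value of the step on $I$ with source $g$ and input $0$, except that the input is $u_0$ on the first interval.

**Algorithm 1.** *MGRIT V-cycle with F-relaxation for (3.1).*

- **Step 1.** On all leaves compute $r_I=G_I+\Phi_Iv(s)-v(t)$.
- **Step 2.** From fine to coarse generations, set $r_I=\Phi_{I''}r_{I'}+r_{I''}$ on the inner intervals.
- **Step 3.** Set $e(0)=0$ and $e(T)=r_{(0,T]}$.
- **Step 4.** From coarse to fine generations, set $e(\frac{s+t}2)=\Phi_{I'}e(s)+r_{I'}$ for the inner intervals $I=(s,t]$. Replace $v$ by $v+e$.

Step 2 is F-relaxation followed by injection of the residual, and Step 4 is the correction by ideal interpolation. For fixed $m$, one cycle has work $O(\#\mathcal T)$ and depth $O(L)$.

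**Algorithm 2.** *Adaptive MGRIT.* Let $L\ge1$, $1\le n\le2^L$ and $j_{\max}$ be given. Put $\varepsilon=2^{-L}D$, $\mathcal T_0=\{(0,T]\}$ and $U_{-1}=0$. Perform Steps 1–3, called a *sweep*, for $j=0,\dots,j_{\max}-1$. Then perform Step 4.

- **Step 1 (solve).** Put $g_j=\mathcal N(U_{j-1})$. Starting from zero, apply $k_0+4L$ cycles to (3.1) with mesh $\mathcal T_j$ and source $g_j$.
- **Step 2 (estimate).** On all intervals simultaneously, take one step (2.3) with source $g_j$ and input $v(s)$, or $u_0$ if $s=0$. Call the result $U_j$. Evaluate (2.4), with $J_I$ equal to $U_j(s^+)$ minus the input.
- **Step 3 (refine).** Among the intervals of generation less than $L$, let $\mathcal M_j$ consist of the $n$ with the largest computed indicators, or of all of them if there are fewer. Bisect these to obtain $\mathcal T_{j+1}$.
- **Step 4 (merge).** With $j=j_{\max}$, put $z=(U_{j-1},\ \Pi_{\mathcal T_j}\mathcal N(U_{j-1})-AU_{j-1})$. Let $e_z(I)$ be the squared distance of $z$ from $\mathcal P_q$ in $L^2(I;V\times V')$. For $\delta>0$, define a mesh $\mathcal G_\delta$ by starting at $0$ and always moving to the farthest node of $\mathcal T_j$ for which the new interval has $e_z\le\delta$. Take the smallest $\delta$ of the form $2^i\varepsilon^2/n$, $i=0,1,\dots$, with $\#\mathcal G_\delta\le4n$. Return $\mathcal G_\delta$ and $(U,W)=\Pi_{\mathcal G_\delta}z$.

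The integers $m$ and $k_0$ are fixed in Theorem 1. The algorithm solves no nonlinear systems and performs no mesh closure.

### 3.2. Convergence of the inner iteration

**Theorem 1.** *There is $m=m(q)$, with $m(0)=1$, such that on every dyadic mesh Algorithm 1 reduces the $\ell^1$-norm of the residual in each eigenmode by a factor of at most $3/5$. Consequently, there is $k_0=k_0(q,\kappa)$ such that in every sweep*

$$
\|U_j-S_{\mathcal T_j}g_j\|\le\varepsilon, \tag{3.2}
$$

*and the computed indicators differ from those of $S_{\mathcal T_j}g_j$ by at most $\varepsilon$ in $\ell^2$.*

**Proof.** Fix a mode. For each tree interval $I=(s,t]$ put $\tilde r_I=r_I+\Phi_Ie(s)-e(t)$. On the leaves this is the new residual. Steps 2–4 give

$$
\tilde r_{(0,T]}=0,\qquad\tilde r_{I'}=0,\qquad\tilde r_{I''}=\tilde r_I-(\Phi_I-\Phi_{I''}\Phi_{I'})e(s).
$$

Let $\vartheta_\ell$ be the largest value of

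$$
\frac{|\Phi_I-\Phi_{I''}\Phi_{I'}|}{1-|\Phi_I|}
$$

over the inner intervals of generation $\ell$, or zero if there are none. This is the quotient familiar from two-level theory [7,8].

Put $\rho=\sum_{I\in\mathcal T}|r_I|$ and $a_\ell=\sum_{I\in\mathcal T^{(\ell)}}|\tilde r_I|$. Since $|\Phi_I|\le1$, we have $\sum_{I\in\mathcal T^{(\ell)}}|r_I|\le\rho$. Summing $|e(t)|\le|\Phi_I||e(s)|+|r_I|+|\tilde r_I|$ over level $\ell$ gives

$$
\sum_{I\in\mathcal T^{(\ell)}}(1-|\Phi_I|)|e(s)|\le\rho+a_\ell.
$$

Therefore $a_{\ell+1}\le a_\ell+\vartheta_\ell(\rho+a_\ell)$, and $a_L\le(\exp(\sum_\ell\vartheta_\ell)-1)\rho$. It suffices to achieve $\sum_\ell\vartheta_\ell\le0.44$.

Let $x=\lambda T2^{-\ell}$. By (2.8), both $|\Phi_I|$ and $|\Phi_{I''}\Phi_{I'}|$ are at most $(1+c_0x)^{-1}$. The second product arises from the first by halving at most $2^m$ steps of length $y=2^{-m}x$. By (2.7), $|R(y)-R(y/2)^2|\lesssim y^2$. Thus

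$$
\vartheta_\ell\lesssim2^{-m}x\quad(x\le1),\qquad\vartheta_\ell\lesssim\min\{2^{-m}x^2,x^{-1}\}\quad(x>1).
$$

Hence $\sum_\ell\vartheta_\ell\lesssim2^{-m/3}$, and a suitable $m(q)$ exists.

For $q=0$ and $m=1$, put $y=x/4$. Then

$$
\vartheta_\ell\le\frac{(1+2y)^{-2}-(1+y)^{-4}}{1-(1+2y)^{-2}}\le\frac{y}{2(1+y)^3}.
$$

The last function is unimodal. Its sum over a dyadic sequence is at most its maximum plus its integral against $dy/(y\ln2)$, which equals $\frac2{27}+\frac1{4\ln2}<0.44$.

By (2.6), the initial residual in each mode has $\ell^1$-norm at most $C2^{L/2}(|u_0|+\|g_j\|)$. Each nodal error is at most the $\ell^1$-norm of the current residual. By Lemma 1, an input error changes the local solution in $L^2$, and the local indicator, by at most $C$ times its modulus. After $k$ cycles, both errors in the statement are therefore at most

$$
C\,2^L(3/5)^kD_j,\qquad D_j:=\|u_0\|_H+\|g_j\|_*.
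$$

Choose $k_0$ so that this is at most $\frac{1-\kappa}22^{-L}D_j$ for $k=k_0+4L$. Then $D_{j+1}\le D+\kappa\|U_j\|\le D+\frac{1+\kappa}2D_j$. Since $D_0=D$, we obtain $D_j\le2D/(1-\kappa)$, and both errors are at most $\varepsilon$. ∎

### 3.3. A bound on the number of sweeps

The analysis has five stages. Stages **S1**–**S3** concern the linear problem with a fixed source and are carried out in one mode. Stages **S4** and **S5** concern Algorithm 2.

**S1. The effect of a refinement.** Divide $(0,x]$ into subintervals, the first of length $x'$. Let $\tilde\varphi$ be the dG solution on this partition with input $1$ and source $0$. Put

$$
\omega=x\quad(x\le1),\qquad\omega=(1+x')^{-1}\quad(x>1),
$$

so that $\omega\le\hat x$. By (2.8), $|\tilde\varphi(t)|\le(1+c_0t)^{-1}$ at the nodes. By (2.6) and the energy estimate, $\|\tilde\varphi\|^2\lesssim\hat x$. We also have

$$
\|\tilde\varphi-\varphi_x\|^2+\hat x^{-1}|\tilde\varphi(x)-R(x)|^2\lesssim\omega\,\hat x^{2q+2}. \tag{3.3}
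$$

For $x\le1$, this holds because, by (2.7), both solutions are within $Cx^{q+2}$ of $e^{-t}$ at their nodes and within $Cx^{q+1}$ everywhere. For $x>1$, both final values are $O(1/x)$ and $\|\varphi_x\|^2\lesssim1/x$. Moreover, (2.6) on the first subinterval and the energy estimate on the rest give $\|\tilde\varphi\|^2\lesssim x'(1+x')^{-2}+R(x')^2\lesssim\omega$.

We need one summation inequality. Suppose that nonnegative nodal values satisfy $b(0)=0$ and $b(t)\le\beta b(s)+d_I$ on each $I=(s,t]$, where $\beta=(1+c_0x)^{-1}$. Convexity gives $b(t)^2\le\beta b(s)^2+d_I^2/(1-\beta)$. Summing, and using $1-\beta\simeq\hat x$, we obtain

$$
\sum_I\hat x\,b(s)^2\lesssim\sum_Id_I^2/\hat x. \tag{3.4}
$$

Now let $\tilde{\mathcal T}$ refine $\mathcal T$. For $I\in\mathcal T\setminus\tilde{\mathcal T}$, let $\omega_I$ be the weight of the induced partition of $I$. Let $J_I$ be the jumps of $U=S_{\mathcal T}g$. We claim that

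$$
\|S_{\tilde{\mathcal T}}g-S_{\mathcal T}g\|^2\lesssim\|(\Pi_{\tilde{\mathcal T}}-\Pi_{\mathcal T})g\|^2+\sum_{I\in\mathcal T\setminus\tilde{\mathcal T}}\omega_IJ_I^2. \tag{3.5}
$$

The scheme sees only the projection of its source. By (2.9), it therefore suffices to estimate $Z=S_{\tilde{\mathcal T}}\Pi_{\mathcal T}g-U$.

On $I=(s,t]\in\mathcal T$, let $p_I\in\mathcal P_q$ solve $p_I'+p_I=\Pi_{\mathcal T}g$, and put $y_I=U(s)-p_I(s)$. With input $p_I(s)$, the scheme reproduces $p_I$ on any partition of $I$. After translating $\varphi_x$ and $\tilde\varphi$ to $I$, we thus have

$$
U=p_I+y_I\varphi_x,\qquad S_{\tilde{\mathcal T}}\Pi_{\mathcal T}g=p_I+(y_I+Z(s))\tilde\varphi,\qquad|J_I|\simeq\hat x^{q+1}|y_I|. \tag{3.6}
$$

Hence $Z=y_I(\tilde\varphi-\varphi_x)+Z(s)\tilde\varphi$ on $I$. The first term vanishes if $I$ is not refined. Apply (3.4) to $b=|Z|$ with $d_I=|y_I||\tilde\varphi(x)-R(x)|$. By (3.3), this gives $\sum_I\hat xZ(s)^2\lesssim\sum_I\omega_IJ_I^2$. Using (3.3) once more, together with $\|\tilde\varphi\|^2\lesssim\hat x$, proves (3.5).

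Since $\omega_I\le\hat x$, summation over the modes yields

$$
\|S_{\tilde{\mathcal T}}g-S_{\mathcal T}g\|\lesssim\eta_{\mathcal T}(g;\mathcal T\setminus\tilde{\mathcal T}). \tag{3.7}
$$

**S2. One majorant for all refinements.** Fix any mesh $\mathcal T_0$ and a source $g$. Put $h=g-\Pi_{\mathcal T_0}g$ and $\eta_0=\eta_{\mathcal T_0}(g)$, so that $\|h\|\le\eta_0$.

Let $\mathcal T$ be an arbitrary refinement of $\mathcal T_0$. Let $I=(s,s+x]\in\mathcal T$ lie in $I_0=(s_0,s_0+x_0]\in\mathcal T_0$, and put $\gamma_I=\hat x/\hat x_0\le1$. We construct a function $\mu$, **independent of $\mathcal T$**, such that the jumps of $S_{\mathcal T}g$ satisfy

$$
\hat xJ_I^2\lesssim\gamma_I^2\Big(\int_s^{s+\hat x}\mu^2+\frac{\hat x}x\int_Ih^2\Big),\qquad\|\mu\|\lesssim\eta_0. \tag{3.8}
$$

Write $S_{\mathcal T}g=S_{\mathcal T}\Pi_{\mathcal T_0}g+Y$, where $Y$ has source $h$ and initial value zero.

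For the first part, use (3.6) with the pair $\mathcal T_0,\mathcal T$. By (3.3), the numbers $d_{I_0}$ of Stage **S1** are at most $C\hat x_0^{q+2}|y_{I_0}|$, whatever $\mathcal T$ is. Define $b$ on the nodes of $\mathcal T_0$ by the recursion preceding (3.4), with equality and with these upper bounds in place of $d_{I_0}$. Then $b$ is independent of $\mathcal T$, we have $|Z(s_0)|\le b(s_0)$, and

$$
\sum_{I_0}\hat x_0\,b(s_0)^2\lesssim\sum_{I_0}\hat x_0^{2q+3}y_{I_0}^2\lesssim\eta_0^2.
$$

Consequently, the function

$$
\mu_1(t)=\frac{\hat x_0^{q+1}\,(|y_{I_0}|+b(s_0))}{1+t-s_0},\qquad t\in I_0,
$$

satisfies $\|\mu_1\|\lesssim\eta_0$. By (3.6), (2.7) and the nodal bound on $\tilde\varphi$, the jump of the first part at $s$ is at most

$$
C\hat x^{q+1}\frac{|y_{I_0}|+b(s_0)}{1+c_0(s-s_0)}\lesssim\gamma_I\mu_1(t)\qquad\text{for all }t\in(s,s+\hat x].
$$

For the second part, (2.6) and (2.8) give $|Y(s)|\lesssim\int_0^sk|h|$. The kernel $k$ is constant on each earlier interval $(s',t']$ of $\mathcal T$, with value

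$$
\prod_{K\in\mathcal T,\ K\subset(s',s]}(1+c_0x_K)^{-1}.
$$

It is nondecreasing and at most $1$, and telescoping gives $\int_0^sk\le1/c_0$. For $t\in(s,s+\hat x]$, extend $k$ by $1$ on $(s,t]$. The extended kernel is a positive combination of indicator functions of intervals $(t-r,t]$, and its integral is at most $1+1/c_0$. Hence

$$
|Y(s)|\lesssim\mu_2(t):=\sup_{r>0}\frac1r\int_{t-r}^t|h|,
$$

where $h$ is extended by zero. The Hardy–Littlewood maximal theorem [25] states that $\|\mu_2\|\lesssim\|h\|$.

By Lemma 1, the jump of $Y$ at $s$ is at most $C\hat x\,(|Y(s)|+x^{-1}\int_I|h|)$, and $\hat x\le\gamma_I$. Put $\mu=\mu_1+\mu_2$. Adding the two jump bounds, squaring, and integrating over $t\in(s,s+\hat x]$ proves (3.8).

The oscillation of $g$ on $I$ is at most $\|h\|_I$, so $\eta_I^2\lesssim\int_I(\mu^2+h^2)$. Return to the original time variable and sum over the modes. We obtain a measure $\nu$ on $(0,T]$ such that

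$$
\nu((0,T])\lesssim\eta_{\mathcal T_0}(g)^2,\qquad\eta_{\mathcal T}(g;\{I\})^2\le\nu(I)\quad\text{for every refinement }\mathcal T\text{ and every }I\in\mathcal T. \tag{3.9}
$$

**S3. Quasi-orthogonality.** Let $\mathcal T_0,\mathcal T_1,\dots$ be any finite sequence of dyadic meshes, each refining its predecessor by any number of bisections. We claim that

$$
\sum_j\|S_{\mathcal T_{j+1}}g-S_{\mathcal T_j}g\|^2\lesssim\eta_{\mathcal T_0}(g)^2. \tag{3.10}
$$

Apply (3.5) to each term. By orthogonality, the projection terms sum to at most $\|h\|^2$. A dyadic interval lies in $\mathcal T_j\setminus\mathcal T_{j+1}$ for at most one $j$. It remains to sum $\omega_IJ_I^2$ over these intervals.

If $x\le1$, then (3.8) gives $\omega_IJ_I^2\lesssim\gamma_I^2\int_I(\mu^2+h^2)$. The numbers $\gamma_I^2$ of all such intervals containing a given point sum to at most $4/3$.

If $x>1$, then (3.8) gives

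$$
\omega_IJ_I^2\lesssim\omega_I\int_s^{s+1}\mu^2+x^{-1}\int_Ih^2.
$$

The numbers $x^{-1}$ of all such intervals containing a given point sum to at most $2$.

For the remaining term, fix $t$ and consider the refined intervals with $x>1$ and $t\in(s,s+1]$. They form a chain $I^1\supsetneq I^2\supsetneq\cdots$. They share their left endpoint, because distinct left endpoints of nested dyadic intervals of length greater than $1$ differ by more than $1$. When $I^i$ is refined, its first subinterval therefore contains $I^{i+1}$. Thus $\omega_{I^i}\le1/x_{I^{i+1}}$, except for the last member of the chain, whose weight is at most $1$. These weights sum to at most $3$.

Altogether $\sum_I\omega_IJ_I^2\lesssim\|\mu\|^2+\|h\|^2\lesssim\eta_0^2$. Summation over the modes proves (3.10).

**S4. The iterates stay in few small balls.** We return to Algorithm 2 and write

$$
S_j=S_{\mathcal T_j},\qquad\Delta_j=\|u-U_{j-1}\|+E_{\mathcal T_j}(u).
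$$

By (2.9), (2.10) and (3.2),

$$
\|u-U_j\|\le\kappa\|u-U_{j-1}\|+CE_{\mathcal T_j}(u)+\varepsilon.
$$

Since $E_{\mathcal T_j}(u)$ is nonincreasing, it follows that

$$
\Delta_k\lesssim\Delta_j+\varepsilon\qquad(k\ge j). \tag{3.11}
$$

Take any sweep as the starting point, renumber it as $0$, and put $\Delta=\Delta_0$. Let $\theta\in(0,1)$, and assume for now that $\varepsilon\le\theta\Delta$. Hidden constants below do not depend on $\theta$.

*Claim.* There is $B=B(\theta,q,\kappa)$ such that every range $\{0,\dots,j_*\}$ splits into at most $B$ blocks of consecutive indices. Each block has a center $\chi\in L^2(0,T;V)$ with

$$
\|U_{j-1}-\chi\|\lesssim\theta\Delta\quad\text{for all }j\text{ in the block},\qquad\eta_{\mathcal T_0}(\mathcal N(\chi))\lesssim\Delta. \tag{3.12}
$$

We construct splittings inductively, such that $\|U_{j-1}-\chi\|\le\rho_i$ on each block of the $i$-th splitting. By (3.11), we can start with one block, center $u$ and $\rho_0=C\Delta$. The subsequent radii will be

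$$
\rho_{i+1}=\kappa\rho_i+2\theta\Delta,
$$

so $\rho_i\lesssim\Delta$ uniformly in $i$. Every center then satisfies $\|u-\chi\|\le\rho_0+\rho_i\lesssim\Delta$. By Lemma 2,

$$
\eta_{\mathcal T_0}(\mathcal N(\chi))\le\eta_{\mathcal T_0}(\mathcal N(u))+2\|u-\chi\|\lesssim\Delta.
$$

Consider a block of the $i$-th splitting, with center $\chi$. Scan its indices from left to right. Begin a new piece whenever $S_j\mathcal N(\chi)$ is farther than $\theta\Delta$ from its value at the start of the current piece. Apply (3.10) to $\mathcal T_0$ and the meshes at which the pieces begin. This shows that there are at most $1+C\theta^{-2}$ pieces. On a piece with first index $a$,

$$
\|U_j-S_a\mathcal N(\chi)\|\le\varepsilon+\kappa\|U_{j-1}-\chi\|+\theta\Delta\le\rho_{i+1}.
$$

Shift every piece by one index and give it the center $S_a\mathcal N(\chi)$. Discard the index $j_*+1$, and add the block $\{0\}$ with center $U_{-1}$. This is the next splitting, and it has at most $2+C\theta^{-2}$ times as many blocks. Stop when $\kappa^i\le\theta$. Then $\rho_i\lesssim\theta\Delta$, and the claim is proved.

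**S5. A good sweep occurs soon.** Choose $j_*=B+\lceil BL\theta^{-2}\rceil$. For each block, let $\nu_\chi$ be the measure (3.9) for the mesh $\mathcal T_0$ and the source $\mathcal N(\chi)$. For $j$ in that block, put $\nu_j=\sum_{I\in\mathcal M_j}\nu_\chi(I)$. By (2.9) and (3.12),

$$
\eta_{\mathcal T_j}(g_j;\mathcal M_j)\le\nu_j^{1/2}+C\theta\Delta.
$$

Over the whole run, a point of $(0,T]$ lies in at most $L$ marked intervals, because each marking raises the generation of its interval. Therefore

$$
\sum_{j=0}^{j_*}\nu_j\le L\sum_{\text{blocks}}\nu_\chi((0,T])\lesssim BL\Delta^2.
$$

At least $BL\theta^{-2}$ indices are not the last of their block. For one of them $\nu_j\lesssim\theta^2\Delta^2$, and hence

$$
\eta_{\mathcal T_j}(g_j;\mathcal M_j)\lesssim\theta\Delta,\qquad\|U_j-U_{j-1}\|\lesssim\theta\Delta. \tag{3.13}
$$

Fix this $j$, and let $\mathcal T^*$ attain $\sigma_{n,L}$. Let $\mathcal C$ consist of the intervals of $\mathcal T_j$ with a node of $\mathcal T^*$ in their interior. There are fewer than $n$ of them, and all have generation less than $L$. The marking rule and Theorem 1 give

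$$
\eta_{\mathcal T_j}(g_j;\mathcal C)\le\eta_{\mathcal T_j}(g_j;\mathcal M_j)+2\varepsilon\lesssim\theta\Delta. \tag{3.14}
$$

Let $\mathcal T^+$ arise from $\mathcal T_j$ by refining the intervals of $\mathcal C$ to generation $L$. It refines $\mathcal T^*$, so $E_{\mathcal T^+}(u)\le\sigma_{n,L}$. Using (2.10), (2.9), (3.7) and (3.2) in turn, we find

$$
\begin{aligned}
\|u-U_j\|&\le\|u-S_{\mathcal T^+}\mathcal N(u)\|+\|S_{\mathcal T^+}\mathcal N(u)-S_{\mathcal T^+}g_j\|+\|S_{\mathcal T^+}g_j-S_jg_j\|+\varepsilon\\
&\le C\sigma_{n,L}+\kappa\|u-U_{j-1}\|+C\theta\Delta.
\end{aligned}
$$

Since $\kappa<1$, the second bound in (3.13) now yields $\|u-U_{j-1}\|\lesssim\sigma_{n,L}+\theta\Delta$.

It remains to bound $E_{\mathcal T_j}(u)^2$. By superadditivity, the intervals outside $\mathcal C$ contribute at most $\sigma_{n,L}^2$. On $\mathcal C$ we use (3.14) and, with $\Pi=\Pi_{\mathcal T_j}$, the identities

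$$
(1-\Pi)u=(1-\Pi)(u-U_{j-1}),
$$

$$
(1-\Pi)u'=(1-\Pi)\big[g_j+\mathcal N(u)-\mathcal N(U_{j-1})-A(u-U_{j-1})\big].
$$

They hold because $U_{j-1}$ is piecewise polynomial on $\mathcal T_j$. We conclude that $\Delta_j\lesssim\sigma_{n,L}+\theta\Delta$.

By (3.11), $\Delta_{j_*}\le C_1(\sigma_{n,L}+\theta\Delta)$, with $C_1\ge1$ independent of $\theta$. Fix $\theta=1/(2C_1)$. Then $j_*\le C_*L$ with $C_*=C_*(q,\kappa)$. In the excluded case $\varepsilon>\theta\Delta$, (3.11) gives $\Delta_{j_*}\lesssim\varepsilon$ directly. The starting sweep was arbitrary, so

$$
\Delta_{j+j_*}\le\tfrac12\Delta_j+C(\sigma_{n,L}+\varepsilon)\qquad\text{for all }j\ge0.
$$

Initially $\Delta_0\lesssim D$. Iterating the last inequality, and using (3.11) for the intermediate sweeps, proves the following result.

**Theorem 2.** *Assume (2.2), and take $m$ and $k_0$ from Theorem 1. There is $C_*=C_*(q,\kappa)$ such that the iterates of Algorithm 2 satisfy*

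$$
\|u-U_{j-1}\|+E_{\mathcal T_j}(u)\lesssim\sigma_{n,L}+\big(2^{-L}+2^{-j/(C_*L)}\big)D\qquad\text{for all }j\ge0.
$$

### 3.4. Near-best meshes in polylogarithmic depth

**Theorem 3.** *Assume (2.2). Let $L\ge1$ and $1\le n\le2^L$, and run Algorithm 2 with $m,k_0$ from Theorem 1 and $j_{\max}=\lceil C_*L^2\rceil$. It returns a mesh with at most $4n$ intervals and piecewise polynomials $U,W$ of degree at most $q$ on it, such that*

$$
\|u-U\|_{L^2(0,T;V)}+\|u'-W\|_{L^2(0,T;V')}\le C\big(\sigma_{n,L}+2^{-L}D\big). \tag{3.15}
$$

*In the model of Section 2.3, the work is $O(nL^5)$ and the depth is $O(L^4)$. All constants depend only on $q$ and $\kappa$.*

**Proof.** Put $\Sigma=\sigma_{n,L}+\varepsilon$ and $j=j_{\max}$, and measure pairs in $L^2(0,T;V\times V')$. Theorem 2 gives $\Delta_j\lesssim\Sigma$. The second component of $z$ differs from $\Pi_{\mathcal T_j}u'$ by at most $2\|u-U_{j-1}\|$. Hence $z$ is within $C\Sigma$ of $(u,u')$, and

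$$
\sum_{I\in\mathcal T^*}e_z(I)\lesssim\Sigma^2.
$$

Each $\mathcal G_\delta$ is well defined, since $e_z$ vanishes on the intervals of $\mathcal T_j$. Suppose that $\#\mathcal G_\delta>4n$. Joining consecutive intervals in pairs produces $2n$ disjoint intervals with $e_z>\delta$. At least $n$ of them contain no node of $\mathcal T^*$ in their interior. Superadditivity then gives $n\delta\lesssim\Sigma^2$.

For the selected $\delta$, either $n\delta=\varepsilon^2$ or this argument applies to $\delta/2$. In both cases

$$
\sum_{I\in\mathcal G_\delta}e_z(I)\le4n\delta\lesssim\Sigma^2,
$$

and (3.15) follows.

Every mesh $\mathcal T_j$ has at most $\min\{2^L,1+nj_{\max}\}\lesssim nL^2$ intervals. A sweep consists of $O(L)$ cycles, independent local operations, and sorting. It has work $O(nL^3)$ and depth $O(L^2)$. There are $O(L^2)$ sweeps.

In Step 4, only $O(L)$ values of $\delta$ are needed, because $e_z((0,T])\lesssim D^2$ and $n\le2^L$. Form prefix sums of $\int\|z\|^2_{V\times V'}$ and of the moments $\int t^iz\,dt$, $0\le i\le q$. Each value of $e_z$ then costs $O(1)$ operations. Since $e_z$ is monotone under inclusion, binary search finds the farthest admissible successor, for all nodes and all $\delta$ simultaneously. Pointer jumping extracts the paths that start at $0$. Step 4 thus has work $O(nL^4)$ and depth $O(L)$. ∎

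**Remark 1 (arbitrary nodes).** Let $\sigma_n$ be the infimum of $E_{\mathcal T}(u)$ over all meshes with at most $n$ intervals. Let $E_L$ be the value of $E_{\mathcal T}(u)$ on the uniform mesh with $2^L$ steps. Replace each node of a mesh by the endpoints of the uniform cell containing it. Superadditivity gives $\sigma_{2n,L}^2\le\sigma_n^2+E_L^2$.

If $(u,u')\in H^s(0,T;V\times V')$ for some $s\in(0,1]$, then $E_L\le C_u2^{-sL}$, where $C_u$ may depend on $u$, $s$, $T$ and $D$. Fix $\beta\ge1$, take $L=\lceil\beta\log_2(2n)\rceil$, and run the algorithm with $2n$ in place of $n$. It returns at most $8n$ steps, with error at most

$$
C\sigma_n+C_un^{-\beta s}.
$$

The work is $O(\beta^5n\log^5(2n))$ and the depth is $O(\beta^4\log^4(2n))$. By comparison, marching through the best mesh takes $n$ consecutive solves, even if that mesh is known beforehand.

**Remark 2 (the depth must grow with $L$).** In this model, a deterministic algorithm that achieves the accuracy and mesh size of Theorem 3 for $n=4$, with work polynomial in $L$, needs depth at least of order $L/\log L$.

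To see this, take $V=H=\mathbb R$, $A=T=1$, $u_0=0$ and $\mathcal N=f$. Let $f$ have unit $L^2$-norm and be supported in a dyadic interval $K$ of generation $L-1$. Choose it in $\mathcal P_q$ on each half of $K$ and orthogonal to $\mathcal P_q(K)$. Then $\|u\|\le|K|^{1/2}$, so $\sigma_{4,L}\le(2|K|)^{1/2}$. A mesh without a node inside $K$ has $E_{\mathcal T}(u)\ge1-|K|^{1/2}$. For large $L$, one of the at most $15$ interior output nodes must therefore lie inside $K$.

A query on an interval with no endpoint inside $K$ reveals only whether that interval contains $K$. A stage with $P$ queries has at most $2P$ endpoints. Out of $M$ candidates for $K$, it can thus leave at least $(M-2P)/(2P+1)$ indistinguishable. Reducing $2^{L-1}$ candidates to $15$ takes at least $(L-5)/\log_2(2P+1)$ stages.

**Remark 3 (the dG solution on the returned mesh).** By Lemma 2, the fully implicit solution $\tilde U=S_{\mathcal T}\mathcal N(\tilde U)$ satisfies $\|u-\tilde U\|\lesssim E_{\mathcal T}(u)$ on any mesh. On the returned mesh, its $L^2(0,T;V)$-error is therefore also bounded by $C(\sigma_{n,L}+2^{-L}D)$.

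**Remark 4 (constants).** The constant $C_*$ from Stage **S4** grows very rapidly as $\kappa\to1$. We do not claim that the exponents $4$ and $5$ are sharp. Theorem 3 is a statement about complexity and does not predict speedups at practical sizes.

### 3.5. Specific application

Discretize the Caffarelli–Silvestre extension of (1.1) by finite elements on a truncated cylinder, as in [1,3]. Let $\mathbf K$ be the symmetric positive definite stiffness matrix, including the normalization constant of the extension. Use the index $0$ for the unknowns on $\Omega\times\{0\}$ and the index $1$ for the others. Let $\mathbf M$ be the mass matrix on $\Omega$. Eliminating the auxiliary unknowns leaves

$$
\mathbf Mu'+\mathbf Qu=\mathbf f,\qquad\mathbf Q=\mathbf K_{00}-\mathbf K_{01}\mathbf K_{11}^{-1}\mathbf K_{10}. \tag{3.16}
$$

**Theorem 4.** *For the semi-discrete problem (3.16) with $\mathbf f$ square integrable in time, Theorem 3 holds for backward Euler with $m=1$ and absolute constants. In particular, the constants do not depend on $\alpha$, $T$, $\Omega$, the truncation height, or the meshes in $\Omega$ and in the extended direction. Apart from mass matrix solves, every spatial solve is a sparse problem on the cylinder.*

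**Proof.** The Schur complement $\mathbf Q$ is symmetric positive definite. Put $\|v\|_H^2=v^{\mathsf T}\mathbf Mv$ and $\|v\|_V^2=v^{\mathsf T}\mathbf Qv$. Then (3.16) is (2.1) with $A=\mathbf M^{-1}\mathbf Q$, $\mathcal N=\mathbf M^{-1}\mathbf f$ and $\kappa=0$, and we take $q=0$. Inverting $\mathbf M+\tau\mathbf Q$ is one solve with $\operatorname{diag}(\mathbf M,0)+\tau\mathbf K$. Inverting $\mathbf Q$ is one solve with $\mathbf K$, and applying $\mathbf Q$ requires one solve with $\mathbf K_{11}$. ∎

The error controlled here is the temporal one. The spatial discretization error must be added to it.

## 4. Conclusions

For strongly monotone, Lipschitz continuous parabolic problems, choosing near-best time steps is not inherently sequential. Repeated MGRIT solves and bisections, followed by one merge, match the best $n$-step approximation on a grid of $2^L$ steps in the sense of (3.15). They do so with $O(nL^5)$ operations in $O(L^4)$ stages. This gives a theoretical answer to the question of adaptive time stepping raised in [1], uniformly in the fractional order and the spatial discretization.

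Our model takes spatial solves and local time integrals to be exact, and it keeps the spatial discretization fixed. Removing these restrictions, and closing the gap between the depths $L/\log L$ and $L^4$, remain open.
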